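# A Discrete-Time Proof of Heat Death in Closed-Loop Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generative model that is repeatedly retrained on its own samples can lose the distribution it started from. Marchi, Soatto, Chaudhari, and Tabuada showed that temperature sampling has this effect, even in the presence of a small and otherwise arbitrary training error. Their proof passes to a differential inclusion and relies on two general theorems of stochastic approximation.

We give an elementary proof that stays in discrete time. It follows one number for each output, the ratio of its probability to the largest probability. Once the sampling noise is averaged out, this ratio moves in only one direction, except near 0 and 1. This yields both the almost sure convergence and the conditional convergence in their theorem, at high and at low temperature.

## 1. Introduction

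Synthetic data now returns to the training sets of the models that produced it, and the resulting loss of quality and diversity is well documented [1, 10]. In [8], Marchi, Soatto, Chaudhari, and Tabuada isolate the role of the sampling temperature in this loop. Their main result, stated as Theorems 2 and 3 of [8], says that on any set of outputs the model ends up either nearly uniform or nearly omitting some output. With high probability, high temperature selects the first outcome and low temperature the second.

The proof in [8] has three layers. The first is a Lyapunov analysis of a perturbed differential equation. The second is a theorem identifying the limit sets of a stochastic approximation as chain transitive sets of a differential inclusion [3]. The third is a lock-in theorem for set-valued recursions [11]. We know of no other proof in this generality. The later work [7], which adds human data to the loop, also studies the limiting differential equation.

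With exact training, the process is a generalized urn of the kind introduced in [6]. If the temperature is moreover the softmax one, it is an urn with power-law feedback, whose limits are known [4, 5]. The exponential embedding used for such urns requires the weight of each output to depend only on its own count. It therefore covers neither general temperature functions nor training errors that depend on the past.

In this work we prove the full result without any of the three layers. In particular: 1) We compare each output with the most likely one, which gives a ratio that is Lipschitz on the whole simplex. 2) We show that this ratio, evaluated on a running average of the sampling probabilities, crosses the unit interval in one direction only (Lemma 2). For positive training error this gives both theorems, and the only outside result needed is the Azuma–Hoeffding inequality. 3) We cover the endpoint of zero training error by a comparison with the classical Pólya urn.

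Several ingredients are borrowed. The use of order preservation to fix the index of the largest entry comes from [8]. Separating off the accumulated noise and bounding it by a concentration inequality is standard in stochastic approximation [3]. Interval-crossing arguments and comparison with Pólya's urn are classical for two colors [6, 9], as is the reduction of many colors to pairs [4, 5]. Our contribution is the choice of ratio and its one-step inequality, which make the perturbed $n$-dimensional problem a scalar one.

## 2. Notation

- We fix $n\ge2$. The standard basis of $\mathbb R^n$ is $e_1,\dots,e_n$, and $\Delta^n$ is the set of probability vectors in $\mathbb R^n$. Index sets $I\subseteq\{1,\dots,n\}$ are nonempty.
- The Euclidean norm is $\|\cdot\|$ and the maximum norm is $\|\cdot\|_\infty\le\|\cdot\|$. For $x\in\Delta^n$ we have $1/n\le\|x\|_\infty\le1$.
- For a set $\Omega$, we write $x(k)\to\Omega$ when the distance from $x(k)$ to $\Omega$ tends to zero. "Eventually" means for all sufficiently large $k$.
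- The class $\mathcal K$ consists of the continuous, strictly increasing functions on $[0,\infty)$ that vanish at $0$.
- Limits of conditional probabilities are taken along the times at which the conditioning event has positive probability.

## 3. The Closed-Loop Process

### 3.1. Sampling and retraining

We use the model of [8]. Outputs are identified with $e_1,\dots,e_n$, and an initial dataset $Y(1),\dots,Y(\ell)$ is given. At each time $k\ge\ell$, a possibly randomized training procedure produces a vector $\Theta(k)\in\Delta^n$. One sample is then drawn through a temperature function $\tau:\Delta^n\to\Delta^n$ and appended to the dataset. If $\mathcal F_k$ denotes the history up to time $k$, including $\Theta(k)$, then:

$$
\mathrm P\big(Y(k+1)=e_i\mid\mathcal F_k\big)=\tau(\Theta(k))_i. \tag{3.1}
$$

The empirical distribution of the dataset is $\Theta^*(k)=\frac1k\sum_{m=1}^kY(m)$.

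### 3.2. Problem statement

For an index set $I$, the departure of $\theta\in\Delta^n$ from uniformity on $I$ is measured by:

$$
V_I(\theta)=\frac{\max_{i\in I}\theta_i-\min_{i\in I}\theta_i}{\sum_{i\in I}\theta_i},
$$

with $V_I(\theta)=0$ if the denominator vanishes. We want to show that $\Theta(k)$ approaches the degenerate sets:

$$
\underline\Omega_I(\epsilon)=\{\theta\in\Delta^n: V_I(\theta)\le\epsilon\},\qquad
\overline\Omega_I(\epsilon)=\{\theta\in\Delta^n:\min_{i\in I}\theta_i\le\epsilon\},
$$

for a tolerance $\epsilon$ that vanishes with the training error.

Both sets are detected by the ratios:

$$
R_i(\theta)=\theta_i/\|\theta\|_\infty\in[0,1].
$$

Indeed, $\theta_i\le R_i(\theta)$. Moreover, unless $\theta$ vanishes on $I$, we have $V_I(\theta)\le1-\min_I\theta_i/\max_I\theta_i\le1-\min_IR_i(\theta)$. Hence, for every $\epsilon\ge0$:

$$
\begin{aligned}
R_i(\theta)\le\epsilon\ \text{ for some } i\in I&\implies\theta\in\overline\Omega_I(\epsilon),\\
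R_i(\theta)\ge1-\epsilon\ \text{ for all } i\in I&\implies\theta\in\underline\Omega_I(\epsilon).
\end{aligned}\tag{3.2}
$$

## 4. The class of models

We now state the two hypotheses and draw one estimate from each.

### 4.1. Temperature

**Assumption 1.** The map $\tau$ is continuous and preserves order: $\theta_i<\theta_j$ implies $\tau(\theta)_i<\tau(\theta)_j$, and $\theta_i=\theta_j$ implies $\tau(\theta)_i=\tau(\theta)_j$. In addition, one of the following holds:

- **(H)** $V_{\{i,j\}}(\tau(\theta))<V_{\{i,j\}}(\theta)$ whenever $0<\theta_i<\theta_j$.
- **(L)** $V_{\{i,j\}}(\tau(\theta))>V_{\{i,j\}}(\theta)$ whenever $0<\theta_i<\theta_j$.

The high and low temperature properties 2.b and 2.c of [8] impose these inequalities on every index set where $\theta$ is positive and nonconstant. They therefore imply (H) and (L), respectively. The remaining case in [8], where $\tau$ is the identity, is a separate martingale computation and is not part of the degeneration result.

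To treat both regimes together, we set:

$$
r_i=R_i\ \text{ under (H)},\qquad r_i=1-R_i\ \text{ under (L)}.
$$

**Lemma 1.** *For all $x,y\in\Delta^n$:*

$$
|r_i(x)-r_i(y)|\le2n\|x-y\|_\infty. \tag{4.1}
$$

*If $0<r_i(x)<1$ and $0<h\le1$, then:*

$$
r_i\big((1-h)x+h\tau(x)\big)-r_i(x)\ \ge\ \frac hn\big(r_i(\tau(x))-r_i(x)\big)\ >\ 0. \tag{4.2}
$$

*Proof.* The first claim follows from $\|x\|_\infty\ge1/n$ and the identity:

$$
R_i(x)-R_i(y)=\frac{x_i-y_i+R_i(y)\,(\|y\|_\infty-\|x\|_\infty)}{\|x\|_\infty}.
$$

For the second, let $j$ index a largest entry of $x$, so that $0<x_i<x_j$. By order preservation, $j$ also indexes a largest entry of $\tau(x)$ and of $y=(1-h)x+h\tau(x)$. At both $x$ and $\tau(x)$ we thus have $V_{\{i,j\}}=(1-R_i)/(1+R_i)$. This is strictly decreasing in $R_i$, so Assumption 1 says that $r_i(\tau(x))>r_i(x)$. Finally:

$$
R_i(y)=\frac{y_i}{y_j}=(1-\lambda)R_i(x)+\lambda R_i(\tau(x)),\qquad \lambda=\frac{h\,\tau(x)_j}{y_j}\ge\frac hn.
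$$

The same convex combination holds for $r_i$, which gives (4.2). ∎

### 4.2. Training accuracy

**Assumption 2.** There is a constant $\delta\ge0$ such that $\|\Theta(k)-\Theta^*(k)\|\le\delta$ for all $k\ge\ell$.

Fix a time $k_0\ge\ell$, and replace each later sample in the dataset by its conditional mean. For $k\ge k_0$ this gives the probability vector:

$$
Z(k)=\frac1k\Big(k_0\Theta^*(k_0)+\sum_{m=k_0}^{k-1}\tau(\Theta(m))\Big).
$$

Its recursion has no martingale term:

$$
Z(k+1)=(1-h_k)Z(k)+h_k\,\tau(\Theta(k)),\qquad h_k=\frac1{k+1}. \tag{4.3}
$$

The Azuma–Hoeffding inequality [2] states that a martingale with $M_0=0$ and increments in $[-1,1]$ satisfies $\mathrm P(|M_t|\ge u)\le2e^{-u^2/(2t)}$ for $u>0$. Conditionally on $\mathcal F_{k_0}$, it applies to each coordinate of:

$$
k\big(\Theta^*(k)-Z(k)\big)=\sum_{m=k_0}^{k-1}\big(Y(m+1)-\tau(\Theta(m))\big).
$$

Take $u=k\rho$ and $t=k-k_0\le k$, and sum over coordinates and times. By Assumption 2, for every $\rho>0$ with $\delta\le\rho$:

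$$
\mathrm P\Big(\sup_{k\ge k_0}\|\Theta(k)-Z(k)\|_\infty>2\rho\ \Big|\ \mathcal F_{k_0}\Big)\le2n\sum_{k>k_0}e^{-k\rho^2/2}. \tag{4.4}
$$

## 5. Main Results

Throughout this section the process (3.1) satisfies Assumptions 1 and 2. We first determine the behavior of the ratios, and then read off the two theorems from (3.2).

### 5.1. Temperature moves each ratio in one direction

For $\epsilon>0$, let $E(\epsilon,k_0)$ be the event that, for every $i$:

$$
r_i(\Theta(k))>\epsilon\ \text{ for some } k\ge k_0\quad\implies\quad r_i(\Theta(k))\ge1-\epsilon\ \text{ eventually}.
$$

This event grows with $\epsilon$, and it is certain for $\epsilon\ge1$.

**Lemma 2.** *For each $\epsilon\in(0,1)$ there is $\rho=\rho(\epsilon)>0$, depending only on $\epsilon$ and $\tau$, such that if $\delta\le\rho$ and $k_0\ge\max\{\ell,6n/\epsilon\}$, then:*

$$
\mathrm P\big(E(\epsilon,k_0)\mid\mathcal F_{k_0}\big)\ge1-2n\sum_{k>k_0}e^{-k\rho^2/2}.
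$$

*Proof.* Let $a=\epsilon/3$. By Lemma 1 and compactness, there is $c>0$ such that $r_i(\tau(x))-r_i(x)\ge c$ for all $i$ and $x$ with $r_i(x)\in[a,1-a]$. By uniform continuity, choose $0<\rho\le a/(4n)$ such that:

$$
\|x-y\|_\infty\le2\rho\implies\|\tau(x)-\tau(y)\|_\infty\le\frac{c}{4n^2}.
$$

In view of (4.4), it suffices to show that $E(\epsilon,k_0)$ holds on every path with $\|\Theta(k)-Z(k)\|_\infty\le2\rho$ for all $k\ge k_0$.

Fix such a path and an index $i$, and put $z_k=r_i(Z(k))$. By (4.1) and (4.3):

$$
|z_k-r_i(\Theta(k))|\le4n\rho\le a,\qquad |z_{k+1}-z_k|\le2nh_k\le a.
$$

Replacing $\tau(\Theta(k))$ by $\tau(Z(k))$ in (4.3) moves $Z(k+1)$ by at most $h_kc/(4n^2)$ in the maximum norm. Hence (4.2) and (4.1) give:

$$
z_k\in[a,1-a]\implies z_{k+1}-z_k\ge\frac{h_kc}{n}-2n\,\frac{h_kc}{4n^2}=\frac{c}{2n(k+1)}.
$$

Suppose that $r_i(\Theta(k))>3a$ for some $k\ge k_0$, so that $z_k>a$. Since the harmonic series diverges, the sequence $z$ exceeds $1-a$ at that time or later. From then on it stays above $1-2a$: a step from above $1-a$ loses at most $a$, and a step from $[1-2a,1-a]\subseteq[a,1-a]$ goes up. Thus $r_i(\Theta(k))\ge1-3a$ eventually. ∎

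We next express the tolerance as a function of $\delta$. Choose $\rho_2>\rho_3>\cdots$ tending to $0$, with $\rho_m\le\rho(1/m)$. Let $\sigma\in\mathcal K$ interpolate linearly between the values $\sigma(\rho_m)=1/(m-1)$, with $\sigma(0)=0$ and slope one beyond $\rho_2$. This function depends only on $\tau$.

If $\rho_{m+1}<\delta\le\rho_m$, then Lemma 2 applies with $\epsilon=1/m<\sigma(\delta)$. If $\delta>\rho_2$, then $\sigma(\delta)>1$. So for every $\delta>0$ there are deterministic numbers $p(k_0)\to0$ such that:

$$
\mathrm P\big(E(\sigma(\delta),k_0)\mid\mathcal F_{k_0}\big)\ge1-p(k_0). \tag{5.1}
$$

In either regime, the event $E(\epsilon,k_0)$ implies that for every $i$:

$$
R_i(\Theta(k))\le\epsilon\ \text{ eventually},\qquad\text{or}\qquad R_i(\Theta(k))\ge1-\epsilon\ \text{ eventually}. \tag{5.2}
$$

This statement does not involve $k_0$, so we may let $k_0\to\infty$. It follows that (5.2) holds almost surely for $\epsilon=\sigma(\delta)$ when $\delta>0$, and for every $\epsilon\in(0,1)$ when $\delta=0$.

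### 5.2. Exact training leads to an exact limit

This subsection is needed only for $\delta=0$. The tolerance is then $\sigma(0)=0$, so the theorems allow the process to start arbitrarily close to the set it must leave.

We use the classical Pólya urn, in which each drawn ball is returned together with another of its color. If the urn starts with two colors, both present, then the fraction of the first color converges almost surely to a Beta random variable $B$ (see [9, Section 2.1]). In particular, $0<|2B-1|<1$ almost surely.

**Lemma 3.** *If $\delta=0$, then almost surely $\Theta(k)$ converges to the uniform distribution on a random nonempty set $S$. Under (H), $S$ contains every output that ever occurs in the dataset. Under (L), $S$ has one element.*

*Proof.* By (5.2) with $\epsilon=1/3,1/4,\dots$, each $R_i(\Theta(k))$ tends to $0$ or $1$. The first claim follows because $\theta_i=R_i(\theta)/\sum_jR_j(\theta)$, with denominator at least one.

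Fix $i\ne j$, and condition on a finite history of samples in which both occur. Let $N_k$ be the sum of their counts and $G_k$ the absolute difference, so that $G_k/N_k=V_{\{i,j\}}(\Theta(k))$. Whenever $i$ or $j$ is sampled, $N$ grows by one and the gap $G$ moves by $\pm1$. A zero gap always moves up. By order preservation, a positive gap moves up with conditional probability:

$$
\tfrac12\big(1+V_{\{i,j\}}(\tau(\Theta(k)))\big).
$$

For a Pólya urn with the same counts, this probability is $\frac12(1+G_k/N_k)$. By Assumption 1, the urn's probability is the larger of the two under (H) and the smaller under (L).

Start a Pólya urn from the same two counts, let it draw whenever $i$ or $j$ is sampled, and call its gap $G'_k$. Decide the $t$-th move of both gaps with the $t$-th term of an i.i.d. uniform sequence on $[0,1]$: a gap moves up if that term is below its probability of moving up. The gaps have equal parity, so they cannot change order without first being equal. When they are equal, the comparison above applies. Thus $G_k\le G'_k$ for all $k$ under (H), and $G_k\ge G'_k$ for all $k$ under (L).

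On the event $N_k\to\infty$ we have $G'_k/N_k\to|2B-1|$. Therefore, almost surely on this event:

$$
\limsup_{k}V_{\{i,j\}}(\Theta(k))<1\ \text{ under (H)},\qquad\liminf_{k}V_{\{i,j\}}(\Theta(k))>0\ \text{ under (L)}.
$$

There are countably many pairs and finite histories, so this holds for all of them at once.

Now take $j\in S$, which forces $N_k\to\infty$. Under (H), an output $i\notin S$ that occurs in the dataset would give $V_{\{i,j\}}\to1$. Under (L), a second element $i\in S$ would give $V_{\{i,j\}}\to0$. Both are excluded. ∎

### 5.3. High temperature equalizes the outputs

We can now prove Theorem 2 of [8]. The function $\sigma$ is the one constructed in Section 5.1.

**Theorem 1.** *Let $\tau$ satisfy Assumption 1 with (H). There is $\sigma\in\mathcal K$ such that, for every process (3.1) satisfying Assumption 2 and every index set $I$:*

$$
\Theta(k)\to\underline\Omega_I(\sigma(\delta))\cup\overline\Omega_I(\sigma(\delta))\qquad\text{almost surely}, \tag{5.3}
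$$

*and:*

$$
\lim_{k_0\to\infty}\mathrm P\Big(\Theta(k)\to\underline\Omega_I(\sigma(\delta))\ \Big|\ \Theta(k_0)\notin\overline\Omega_I(\sigma(\delta))\Big)=1.
$$

*Proof.* Let $\delta>0$ and $\epsilon=\sigma(\delta)$. By (5.2), almost surely either some $i\in I$ has $R_i(\Theta(k))\le\epsilon$ eventually, or all $i\in I$ have $R_i(\Theta(k))\ge1-\epsilon$ eventually. By (3.2), this proves (5.3).

If $\Theta(k_0)\notin\overline\Omega_I(\epsilon)$, then (3.2) gives $R_i(\Theta(k_0))>\epsilon$ for all $i\in I$. On $E(\epsilon,k_0)$ all these ratios are eventually at least $1-\epsilon$, so $\Theta(k)\in\underline\Omega_I(\epsilon)$ eventually. The conditioning event belongs to $\mathcal F_{k_0}$, so by (5.1) the conditional probability is at least $1-p(k_0)$.

For $\delta=0$, the limit in Lemma 3 lies in $\underline\Omega_I(0)$ if $I\subseteq S$, and in $\overline\Omega_I(0)$ otherwise. This gives (5.3). If $\Theta(k_0)\notin\overline\Omega_I(0)$, then every output in $I$ has occurred, so $I\subseteq S$ almost surely. ∎

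### 5.4. Low temperature eliminates outputs

Theorem 3 of [8] follows from the same events and the same construction of $\sigma$.

**Theorem 2.** *Let $\tau$ satisfy Assumption 1 with (L). There is $\sigma\in\mathcal K$ such that, for every process (3.1) satisfying Assumption 2 and every index set $I$, the convergence (5.3) holds and:*

$$
\lim_{k_0\to\infty}\mathrm P\Big(\Theta(k)\to\overline\Omega_I(\sigma(\delta))\ \Big|\ \Theta(k_0)\notin\underline\Omega_I(\sigma(\delta))\Big)=1.
$$

*Proof.* The proof of (5.3) did not depend on the regime. Let $\delta>0$ and $\epsilon=\sigma(\delta)$. If $\Theta(k_0)\notin\underline\Omega_I(\epsilon)$, then by (3.2) some $i\in I$ has $r_i(\Theta(k_0))=1-R_i(\Theta(k_0))>\epsilon$. On $E(\epsilon,k_0)$ this index has $R_i(\Theta(k))\le\epsilon$ eventually, so $\Theta(k)\in\overline\Omega_I(\epsilon)$ eventually. We conclude by (5.1).

For $\delta=0$, the condition $\Theta(k_0)\notin\underline\Omega_I(0)$ forces $|I|\ge2$. Since $|S|=1$ almost surely, the limit vanishes at some index in $I$. ∎

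For $\delta>0$ these proofs give somewhat more than the statements require. The process enters the relevant set and stays there, and the failure probability $p(k_0)$ decays exponentially.

**Remark 1.** The softmax temperature $\tau(\theta)_i=\theta_i^{1/T}/\sum_j\theta_j^{1/T}$ raises each ratio $\theta_i/\theta_j$ to the power $1/T$. It therefore satisfies (H) for $T>1$ and (L) for $T<1$. The function $|x^{1/T}-x|$ is concave on $[0,1]$ and positive in the interior, so the constant $c$ in Lemma 2 can be taken proportional to $\epsilon$. Since $\tau$ is Hölder continuous with exponent $\min\{1,1/T\}$, we can take $\rho(\epsilon)$ proportional to $\epsilon^{\max\{1,T\}}$. Both theorems then hold with $\sigma(\delta)=C\delta^{\min\{1,1/T\}}$, where $C$ depends only on $n$ and $T$.

## 6. Conclusion

We have derived the degeneration theorems of [8] from one scalar inequality. Mixing a distribution with its tempered version moves every ratio to the largest entry in a fixed direction. Away from 0 and 1, a small training error cannot reverse this motion, and the steps $1/(k+1)$ have infinite sum, so each ratio is carried across the interval. No continuous-time limit, chain transitivity, or general lock-in theorem is needed.
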